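# THE LARGEST STEP SIZES THAT MOMENTUM CAN AFFORD

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum in stochastic gradient descent with momentum (SGD+M) can be read as a variance-reduced gradient estimate, and variance reduction is valued because it permits large step sizes. We determine how large they can be when the step size and the momentum follow arbitrary predetermined schedules and the iterates must converge almost surely. For every $\gamma<1/2$, we give a cyclical schedule whose step size is at least $t^\gamma$ at all but a vanishing fraction of the iterations $t$. It converges under finite-variance noise on a class of smooth problems that includes nonconvex ones. The exponent is optimal: on a scalar quadratic with Gaussian noise, the first $T$ step sizes of any convergent schedule sum to $o(T^{3/2})$. Cycling is necessary, because nonincreasing step sizes must be $o(1/\log\log t)$ whatever the momentum schedule. This threshold is also sharp.

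## 1 Introduction

Stochastic gradient descent (SGD) needs small step sizes because its gradient estimate stays noisy at the solution. Variance reduction methods such as SVRG (Johnson & Zhang, 2013) remove this noise on finite sums and converge with a fixed step size. Anonymous (n.d.) proposed that ordinary momentum plays a similar role without a finite sum, since its error as a gradient estimate can vanish along convergent iterates. That work further suggested an explanation for cyclical step sizes (Smith, 2017): small steps make the momentum accurate, and an accurate momentum then tolerates large steps. The suggestion was informal, and it raises a quantitative question:

*If the momentum may be scheduled freely, how large can the step sizes of SGD+M be without losing convergence, and does cycling them raise the limit?*

We answer both parts. Write $\eta_t$ for the step size and $\Gamma_T:=\sum_{t<T}\eta_t$. The table shows the limits for almost sure convergence under finite-variance noise. Its first row is elementary, and the other two are our results.

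| Schedules | Necessary | Attainable |
|---|---|---|
| Plain SGD | $\Gamma_T=O(T^{1/2})$ | $\Gamma_T\asymp T^{1/2-\epsilon}$ |
| Any momentum, nonincreasing steps | $\eta_t\log\log t\to0$ | every such sequence with $\inf_t(t+1)\eta_t>0$ |
| Any momentum, any steps | $\Gamma_T=o(T^{3/2})$ | $\Gamma_T\asymp T^{3/2-\epsilon}$ |

In one respect momentum thus falls short of SVRG, as no predetermined momentum schedule rescues a fixed step size. With cycling, however, the step size can grow almost like $\sqrt t$ on a set of iterations of density one.

The gain comes from the warm-up. Near a minimizer, SGD+M is an oscillator whose inverse mass is the step size divided by the weight of the newest gradient. Abruptly multiplying this ratio by $K$ multiplies the kinetic energy by $K$. Spreading the change over many oscillations multiplies the energy by only about $\sqrt K$. Our impossibility result shows that no other mechanism gives a better exponent.

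Section 2 fixes the setting, and Section 3 states the results with proof sketches. Section 4 compares them with earlier work, and Section 5 discusses their limits. Complete proofs are in Appendix A.

## 2 Preliminaries

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)].\tag{1}$$

From a deterministic $x^0$, with $m^0=0$ and $\alpha_0=1$, SGD+M computes

$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\nabla f_{\xi_{t+1}}(x^t),\qquad x^{t+1}=x^t-\eta_tm^{t+1},\tag{2}$$

where the $\xi_t$ are independent samples from $\mathcal D$. A *schedule* is any pair of deterministic sequences $\alpha_t\in[0,1]$ and $\eta_t>0$. We impose no regularity on them. The weights of the past gradients in $m^{t+1}$ sum to one, so $\eta_t$ has the same meaning as in SGD: a constant gradient $g$ moves the iterate by $-\eta_tg$. We write $\mathcal F_t:=\sigma(\xi_1,\dots,\xi_t)$.

Our convergence results use two assumptions.

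**Assumption 1.** *Every $\nabla f_\xi$ is $L$-Lipschitz. For all $x$, $\mathbb E\nabla f_\xi(x)=\nabla F(x)$ and $\mathbb E\|\nabla f_\xi(x)\|^2<\infty$.*

**Assumption 2.** *There are $x^*$ and $\mu>0$ such that $\nabla F$ is differentiable at $x^*$ and*

$$F(x)-F(x^*)\ge\tfrac\mu2\|x-x^*\|^2,\qquad\|\nabla F(x)\|\ge\mu\|x-x^*\|,\qquad\forall x.$$

Assumption 1 allows unbounded noise that grows with $\|x\|$. Assumption 2 covers twice differentiable strongly convex functions, and also nonconvex ones such as $x^2+3\sin^2x$.

Our impossibility results concern the simplest instance of both assumptions:

$$f_\xi(x)=\tfrac12x^2+\xi x,\qquad x\in\mathbb R,\qquad\mathbb E\xi=0,\quad\mathbb E\xi^2=1.\tag{3}$$

Any other positive curvature and noise variance reduce to (3) by rescaling.

## 3 Analysis

We begin with two baselines. The first shows that long memory already permits any polynomially decaying step size. We quote it only for comparison.

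**Proposition 1** (Gadat et al., 2018, a case of Theorem 1 in the arXiv version)**.** *Let $F\ge0$ be coercive and $\mathcal C^2$, with bounded Hessian and a unique stationary point. Let the conditional noise variance be at most $\sigma^2(1+F(x^t))$. In the variant of (2) with $x^{t+1}=x^t-\eta_tm^t$, take $\eta_t=\eta(t+1)^{-p}$ and, for $t\ge1$, $\alpha_t=r\eta_t/\Gamma_t$, where $p\in(0,1]$ and $r>1/2$. Then $x^t$ converges almost surely to the stationary point.*

The second baseline limits plain SGD and fixed momentum. It also limits the variance reduction theorem of Anonymous (n.d.), which assumes

$$\|x^{t+1}-x^t\|/\alpha_t\to0\quad\text{almost surely}.\tag{4}$$

**Proposition 2.** *If $\limsup_T\Gamma_T/\sqrt T=\infty$, there is a symmetric noise distribution in (3) with the following property. For any $\alpha_t\in(0,1]$, almost surely $|x^{t+1}-x^t|\ge\alpha_t$ infinitely often. Hence (4) fails, and the iterates do not converge if $\inf_t\alpha_t>0$.*

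We now define the cyclical schedule. Fix $\gamma\in(0,1/2)$, and let $\alpha_t=\eta_t=1$ for $t<2^{10}$. For $k\ge10$, cycle $k$ occupies $[n,2n)$ with $n=2^k$. Put $t_1=n+\lfloor n/k\rfloor$ and $t_2=t_1+\lfloor n/k^3\rfloor$, and set

$$(\alpha_t,\eta_t)=\begin{cases}(k^3/n,\ k^7/n),&n\le t<t_1\quad\text{(cool-down)},\\(n^{-3/2},\ (2n)^\gamma),&t_2\le t<2n\quad\text{(plateau)}.\end{cases}\tag{5}$$

During the *warm-up* $t_1\le t<t_2$, each parameter moves geometrically from its cool-down value at time $t_1-1$ to its plateau value at time $t_2-1$. The schedule uses no information about the problem.

**Theorem 1.** *Schedule (5) has $\eta_t\ge t^\gamma$ at all but $O(T/\log T)$ of the first $T$ iterations, and $\Gamma_T\asymp T^{1+\gamma}$. Under Assumptions 1 and 2, almost surely*

$$x^t\to x^*\qquad\text{and}\qquad m^{t+1}-\nabla F(x^t)\to0.$$

*Proof sketch.* We follow the energy $F(x)-F(x^*)+\frac{\eta}{2\alpha}\|m\|^2$. The cool-down reduces it to about $1/n$. The warm-up multiplies $\eta/\alpha$ by about $n^{\gamma+3/2}$. A correction proportional to $\langle x-x^*,m\rangle$ shows that the energy grows by little more than the square root of this factor, so it stays small when $\gamma<1/2$. The plateau adds energy of order $n^{\gamma-1/2}$. □

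The exponent $1/2$ cannot be reached by any schedule.

**Theorem 2.** *Apply (2) to (3) with any schedule. If $\operatorname{Var}(x^t)\to0$, then $\Gamma_T=o(T^{3/2})$. For Gaussian noise, this conclusion therefore holds whenever $x^t\to0$ in probability.*

*Proof sketch.* Consider the inverse covariance matrix of $(x^t,m^t)$. Whatever $\alpha_t$ is, a new gradient increases it by at most a fixed rank-one matrix. Its first diagonal entry is therefore $O(T)$, and its determinant is $O(T^2)$. Each step shears the matrix in proportion to $\eta_t$. The Cauchy–Schwarz inequality limits the total shear to the geometric mean of these two bounds. □

Our last result shows that large steps must be interrupted by small ones. It also gives the exact threshold for nonincreasing step sizes.

**Theorem 3.** *(a) Apply (2) to (3) with Gaussian noise and any schedule. Almost surely,*

$$\limsup_{t\to\infty}|x^t|^2\ \ge\ \frac1{1600}\limsup_{T\to\infty}\Big(\min_{t\le T}\eta_t\Big)\log\log T.$$

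*(b) Let Assumptions 1 and 2 hold. Let $\eta_t$ be nonincreasing, with $\eta_t\log\log t\to0$ and $\inf_t(t+1)\eta_t>0$. Then $\alpha_t=1/(t+1)$ gives $x^t\to x^*$ almost surely.*

*Proof sketch.* For (a), suppose all steps up to time $T$ are at least $\eta$. While the variance of the iterate is well below $\eta$, the covariance determinant is forced to grow, which limits how long this situation can last. A rescaling argument then finds order $\eta\log T$ disjoint time intervals, each contributing fresh variance of order $\eta$. One of them produces a large deviation. For (b), we bound the effect of the noise on the energy separately on each dyadic interval. □

**Remark 1.**

1. By Theorem 3(a), a fixed step size makes the iterates on the Gaussian problem almost surely unbounded, however irregularly the momentum is scheduled.
2. By Theorem 2, a convergent schedule on that problem cannot have $\eta_t\ge c\sqrt t$ on a set of positive upper density, for any $c>0$.
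3. Schedule (5) satisfies $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, as required by Anonymous (n.d.). By Proposition 2 it can violate (4), yet the momentum error still vanishes almost surely.
4. In heavy-ball form, (2) multiplies the previous displacement by $(1-\alpha_t)\eta_t/\eta_{t-1}$. This factor exceeds one during all late warm-ups, so these phases have negative friction.

## 4 Related Works

The closest convergence theorem is that of Gadat et al. (2018). It covers more general landscapes than Assumption 2, but it requires polynomially decaying step sizes and a nonincreasing ratio $\alpha_t/\eta_t$. Sebbouh et al. (2021) treat convex problems with schedules generated from a square-summable sequence. For momentum tending to one, Gitman et al. (2019) assume $\sum_t\eta_t^2/\alpha_t<\infty$. For plain SGD with sub-Gaussian noise, classical stochastic approximation allows $\eta_t=o(1/\log t)$ (Benaïm, 1999). We know of no earlier convergence theorem for (2) with growing step sizes under persistent noise, and of no earlier step size limit that holds for every momentum schedule.

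Several works find that momentum does not lower the noise floor. Gitman et al. (2019) show that, for constant parameters, the stationary covariance does not depend on the momentum to first order in the step size. Everett & Paquette (2026) reach a similar conclusion in a high-dimensional model. Orvieto et al. (2019) study polynomial memory and obtain convergence to a neighborhood of the solution. These analyses concern particular families of schedules. Theorem 3(a) gives an obstruction for all of them, and Theorem 1 shows how cycling avoids it. Bordelon & Mori (2026) also schedule both parameters jointly, with the different aim of minimizing the final loss of a random feature model.

Our proofs borrow several ideas. The Lyapunov function in Lemma 2 is of the type used by Gadat et al. (2018). The square-root law behind the warm-up is the adiabatic invariance of energy divided by frequency (Arnold, 1989). The matrix inequality behind Theorem 2 is the Gauss–Markov inequality. The truncation in Theorem 3(b) follows de Acosta's (1983) proof of the law of the iterated logarithm. Proposition 2 is a standard rare-shock argument, and Ou et al. (2026) use a more refined one to limit the almost sure rates of SGD.

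## 5 Discussions

Momentum permits step sizes that grow almost like $\sqrt t$, provided that they are cycled, and this exponent is optimal. This gives a rigorous form to the suggestion that momentum makes cyclical step sizes affordable.

The results describe which schedules converge and do not claim that larger steps give faster rates. The logarithmic factors in (5) were chosen for a short proof and are not a practical recommendation. Theorems 1 and 2 match in the exponent, but leave the optimal subpolynomial factor open. We also do not treat schedules that adapt to the observed gradients, or convergence in the presence of several stationary points.

## Reproducibility Statement

This work is theoretical and reports no experiments. The assumptions are in Section 2. Appendix A proves Proposition 2 and Theorems 1–3.

## References

Anonymous. Momentum as variance-reduced stochastic gradient. Manuscript under double-blind review, n.d.

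Vladimir I. Arnold. *Mathematical Methods of Classical Mechanics*. Springer, second edition, 1989.

Michel Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pp. 1–68, 1999.

Blake Bordelon and Francesco Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

Alejandro de Acosta. A new proof of the Hartman–Wintner law of the iterated logarithm. *Annals of Probability*, 11(2):270–276, 1983.

Katie Everett and Elliot Paquette. Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961, 2026.

David A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

Sébastien Gadat, Fabien Panloup, and Sofiane Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 12(1):461–529, 2018. arXiv:1609.04228.

Igor Gitman, Hunter Lang, Pengchuan Zhang, and Lin Xiao. Understanding the role of momentum in stochastic gradient methods. In *Advances in Neural Information Processing Systems*, 2019.

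Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, 2013.

Antonio Orvieto, Jonas Kohler, and Aurelien Lucchi. The role of memory in stochastic optimization. In *Uncertainty in Artificial Intelligence*, 2019.

Weiming Ou, Andrea Paudice, and Xiao Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

Othmane Sebbouh, Robert M. Gower, and Aaron Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *Conference on Learning Theory*, 2021.

Leslie N. Smith. Cyclical learning rates for training neural networks. In *IEEE Winter Conference on Applications of Computer Vision*, 2017.

## A Proofs

The positive constants $c,C$ may change from line to line. They may depend on the problem and the schedule, but not on $t$, $k$ or $T$.

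### A.1 Convergence

Let Assumptions 1 and 2 hold, and normalize $x^*=0$ and $F(0)=0$. For schedules with $\alpha_t>0$, define

$$h_t=\alpha_t\eta_t,\qquad\rho_t=\eta_t/\alpha_t,\qquad\beta_t=(1-\alpha_t)\sqrt{\rho_t/\rho_{t-1}},\qquad v^t=\sqrt{\rho_{t-1}}\,m^t.$$

With $G_t=\nabla F(x^t)$ and $\zeta_t=\nabla f_{\xi_{t+1}}(x^t)-G_t$, recursion (2) becomes

$$v^{t+1}=\beta_tv^t+\sqrt{h_t}\,(G_t+\zeta_t),\qquad x^{t+1}=x^t-\sqrt{h_t}\,v^{t+1}.\tag{6}$$

The energy is $\mathcal E_t=F(x^t)+\frac12\|v^t\|^2$. By the assumptions, $F(x^t)$, $\|x^t\|^2$ and $\|G_t\|^2$ are within constant factors of each other, and $\|G_t\|^2\le2LF(x^t)$.

The variables $Z_t=1+\|\nabla f_{\xi_{t+1}}(0)\|$ are i.i.d. and square integrable, and $Z_t$ is independent of $\mathcal F_t$. Since $\|\zeta_t\|\le Z_t+2L\|x^t\|$,

$$\|\zeta_t\|^2\le CZ_t^2(1+\mathcal E_t).\tag{7}$$

In particular, every $\mathcal E_t$ is integrable, by induction.

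**Lemma 1.** *If $3Lh_t\le1$ and $\beta_t^2\le2$, then*

$$\mathcal E_{t+1}\le F(x^t)+\tfrac12\beta_t^2(1+3Lh_t)\|v^t\|^2+\beta_t\sqrt{h_t}\langle v^t,\zeta_t\rangle+h_t\|\zeta_t\|^2,\tag{8}$$

$$\mathbb E[\mathcal E_{t+1}\mid\mathcal F_t]\le\mathcal E_t+\tfrac12(\beta_t^2-1)_+\|v^t\|^2+Ch_t(1+\mathcal E_t).\tag{9}$$

*Proof.* Smoothness and (6) give

$$\begin{aligned}\mathcal E_{t+1}&\le F(x^t)-\sqrt{h_t}\langle G_t,v^{t+1}\rangle+\tfrac12(1+Lh_t)\|v^{t+1}\|^2\\&=F(x^t)+\tfrac12\|\beta_tv^t+\sqrt{h_t}\zeta_t\|^2-\tfrac12h_t\|G_t\|^2+\tfrac12Lh_t\|v^{t+1}\|^2.\end{aligned}$$

To get (8), bound the last term using

$$\|v^{t+1}\|^2\le3\big(\beta_t^2\|v^t\|^2+h_t\|G_t\|^2+h_t\|\zeta_t\|^2\big).\tag{10}$$

Taking conditional expectations and using (7) gives (9). □

**Lemma 2.** *Fix $\rho_*>0$. Put $\theta=\frac18(3L+1/\rho_*)^{-1}$ and $W_t=\mathcal E_t-\theta\langle G_t,m^t\rangle$. If $\rho_{t-1}\ge\rho_*$, then $|W_t-\mathcal E_t|\le\mathcal E_t/8$. If also $\rho_t\ge\rho_*$, $\beta_t^2\le1-\alpha_t$, and $\eta_t$ is below a suitable positive constant, then*

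$$W_{t+1}\le(1-c\alpha_t)W_t+\langle w_t,\zeta_t\rangle+2h_t\|\zeta_t\|^2,\tag{11}$$

$$\mathbb EW_{t+1}\le(1-c\alpha_t/2)\,\mathbb EW_t+C\alpha_t\eta_t,\tag{12}$$

*where $w_t$ is $\mathcal F_t$-measurable and $\|w_t\|^2\le Ch_tW_t$.*

*Proof.* Let $X_t=\langle G_t,m^t\rangle$. The first claim follows from $|X_t|\le LF(x^t)+\|v^t\|^2/(2\rho_*)$.

Now assume $12L\eta_t\le1$. We have $\|G_{t+1}-G_t\|\le L\eta_t\|m^{t+1}\|$ and $\eta_t\|m^{t+1}\|^2=\alpha_t\|v^{t+1}\|^2$, so

$$X_{t+1}\ge(1-\alpha_t)X_t+\alpha_t\|G_t\|^2+\alpha_t\langle G_t,\zeta_t\rangle-L\alpha_t\|v^{t+1}\|^2.$$

Using (10) and $X_t\le\frac14\|G_t\|^2+\|v^t\|^2/\rho_*$, we obtain

$$-\theta(X_{t+1}-X_t)\le\tfrac18\alpha_t\|v^t\|^2-\tfrac12\theta\alpha_t\|G_t\|^2-\theta\alpha_t\langle G_t,\zeta_t\rangle+h_t\|\zeta_t\|^2.$$

Also $\frac12[\beta_t^2(1+3Lh_t)-1]\le-\frac38\alpha_t$. Adding (8) therefore yields

$$W_{t+1}-W_t\le-\tfrac14\alpha_t\|v^t\|^2-\tfrac12\theta\alpha_t\|G_t\|^2+\langle w_t,\zeta_t\rangle+2h_t\|\zeta_t\|^2,$$

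with $w_t=\beta_t\sqrt{h_t}\,v^t-\theta\alpha_tG_t$. This implies (11). The bound on $w_t$ follows from $\alpha_t^2\le h_t/\rho_*$. Finally, (7) bounds the expected noise terms in (11) by $C\alpha_t\eta_t(1+\mathbb EW_t)$, which gives (12) for small $\eta_t$. □

*Proof of Theorem 1.* Cycle $k$ has at most $2^{k+1}/k$ iterations outside its plateau. On the plateau $\eta_t=(2n)^\gamma\ge t^\gamma$, and for large $k$ this is the largest step of the cycle. The claims about the step sizes follow.

From now on, $k$ is large. The plateau values of $h_t$ and $\rho_t$ are

$$\bar h=2^\gamma n^{\gamma-3/2},\qquad\bar\rho=2^\gamma n^{\gamma+3/2}.$$

Throughout the cycle, $\alpha_t\le k^3/n$, $k^{10}/n^2\le h_t\le\bar h$, and $k^4\le\rho_t\le\bar\rho$. Outside the warm-up $\rho_t\le\rho_{t-1}$, so $\beta_t\le1-\alpha_t$. In the warm-up, $\rho_t/\rho_{t-1}=1+r$ with $(1+r)^{t_2-t_1}=\bar\rho/k^4$. There we have

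$$r\asymp\frac{k^4}{n},\qquad\alpha_t+h_t\le\frac{Cr}k,\qquad\frac{\alpha_{t-1}}{\alpha_t}=1+O(r),\qquad\beta_t^2\le1+r.\tag{13}$$

*Cool-down.* Let $a_k=\mathbb E\mathcal E_{t_1}$. Iterating (9) from $t_1$ to $2n$ gives

$$1+\mathbb E\mathcal E_{2n}\le\bar\rho\,e^{Cn\bar h}(1+a_k)\le Cn^2(1+a_k).$$

Lemma 2 applies with $\rho_*=1$ during the next cool-down, where the $\alpha_t$ sum to at least $k^2/2$. By (12),

$$a_{k+1}\le Cn^2e^{-ck^2}(1+a_k)+Ck^7/n.$$

Since $n=2^k$, the sequence $a_k$ is bounded. Substituting this bound back gives

$$\mathbb E\mathcal E_{t_1}\le Ck^7/n.\tag{14}$$

*Warm-up.* For $t_1\le t\le t_2$, define

$$Y_t=\frac{\langle x^t,m^t\rangle}{\alpha_{t-1}}=\frac{\langle x^t,v^t\rangle}{\sqrt{h_{t-1}}},\qquad H_t=\mathcal E_t+\frac r4Y_t.$$

Because $\sqrt{h_{t-1}}\ge k^5/n$, we have $r|Y_t|\le C\mathcal E_t/k$. Thus $H_t=(1+O(1/k))\mathcal E_t$. For $t_1\le t<t_2$, recursion (2) gives

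$$Y_{t+1}=(1-\alpha_t)\frac{\alpha_{t-1}}{\alpha_t}Y_t+\langle x^t,G_t+\zeta_t\rangle-\|v^{t+1}\|^2.$$

The coefficient of $Y_t$ is $1+O(r)$. Moreover,

$$\mathbb E[\|v^{t+1}\|^2\mid\mathcal F_t]\ge\|\beta_tv^t+\sqrt{h_t}G_t\|^2\ge\|v^t\|^2-C\mathcal E_t/k.$$

Combining these facts with (9) and (13) yields

$$\mathbb E[H_{t+1}\mid\mathcal F_t]\le H_t+\frac r4\big(\|v^t\|^2+\langle x^t,G_t\rangle\big)+\frac{Cr}k\mathcal E_t+Ch_t.\tag{15}$$

Since $\gamma<1/2$, we can choose $1/2<q'<q$ with $q(\gamma+3/2)<1$. Differentiability of $\nabla F$ at $0$ gives $\langle x,\nabla F(x)\rangle=2F(x)+o(\|x\|^2)$. So for every sufficiently small $\varepsilon\in(0,1)$, we have $\langle x,\nabla F(x)\rangle\le4q'F(x)$ whenever $F(x)\le\varepsilon$.

Fix such an $\varepsilon$, and let $\tau$ be the first $t\ge t_1$ with $\mathcal E_t>\varepsilon$. On $\{t<\tau\}$, (15) implies

$$\mathbb E[H_{t+1}\mid\mathcal F_t]\le\big(1+r(q'+C/k)\big)H_t+Ch_t\le(1+r)^qH_t+Ch_t.$$

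Hence $N_t=(\bar\rho/\rho_{t-1})^qH_t$ has conditional expected increments at most $Ch_t(\bar\rho/\rho_t)^q$ before $\tau$. This bound is geometric in $t$, so it is at most the sum of its cool-down and plateau values. Since $N_t\ge\mathcal E_t/2$, optional stopping and (14) give

$$\mathbb E\mathcal E_{\tau\wedge t_2}\le C\bar\rho^{\,q}\frac{k^7}n+Cn\Big(\frac{k^{10}}{n^2}\bar\rho^{\,q}+\bar h\Big)\le Cn^{-c}.$$

*Plateau and conclusion.* Let $t_1'$ be the start of the next warm-up. For $t_2\le t<t_1'$, (9) gives $\mathbb E[\mathcal E_{t+1}\mid\mathcal F_t]\le\mathcal E_t+Ch_t$ on $\{t<\tau\}$. These $h_t$ sum to $O(n^{\gamma-1/2})$. Therefore

$$\mathbb P\Big(\max_{t_1\le t\le t_1'}\mathcal E_t>\varepsilon\Big)\le\frac{\mathbb E\mathcal E_{\tau\wedge t_1'}}\varepsilon\le\frac{C2^{-ck}}\varepsilon.$$

The intervals $[t_1,t_1']$ cover all large times, and $\varepsilon$ is arbitrarily small. By the Borel–Cantelli lemma, $\mathcal E_t\to0$ almost surely. As $\rho_t\ge1$, the vectors $x^t$, $m^t$ and $G_t$ all tend to zero. □

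*Proof of Theorem 3(b).* Here $\rho_t=(t+1)\eta_t$ is bounded below, and $\beta_t^2=\frac t{t+1}\cdot\frac{\eta_t}{\eta_{t-1}}\le1-\alpha_t$. Lemma 2 thus applies for all large $t$. Since $\sum_t\alpha_t=\infty$ and $\eta_t\to0$, (12) gives $\mathbb EW_t\to0$. By Fatou's lemma, $\liminf_tW_t=0$ almost surely.

Define

$$\chi_t=\mathbf 1\{W_t\le1\}\langle w_t,\zeta_t\rangle,\qquad e_t=\chi_t+2h_t\mathbf 1\{W_t\le1\}\|\zeta_t\|^2.$$

Let $\Delta_k$ be the largest value of $|\sum_{t\in I}e_t|$ over subintervals $I$ of the block $[2^k,2^{k+1})$. We claim that $\Delta_k\to0$ almost surely.

By (7), the second part of $e_t$ contributes at most $C\eta_{2^k}2^{-k}\sum_{t<2^{k+1}}Z_t^2$. This tends to zero by the strong law of large numbers.

For the martingale differences $\chi_t$, the step size condition gives deterministic $\epsilon_k\to0$ such that $|\chi_t|\le\epsilon_kZ_t/\sqrt{2^k\log k}$ on block $k$. Put $b_k=\sqrt{2^k/\log k}$, and let $\chi_t'$ be $\chi_t\mathbf 1\{Z_t\le b_k\}$ minus its conditional mean. Since $b_k$ grows geometrically,

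$$\sum_t\mathbb E|\chi_t-\chi_t'|\le C\,\mathbb E\Big[Z_0\sum_{k:\,b_k<Z_0}b_k\Big]\le C\,\mathbb EZ_0^2.$$

So $\sum_t|\chi_t-\chi'_t|<\infty$ almost surely, and it remains to treat $\chi_t'$.

We use Freedman's (1975) inequality: a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches absolute value $\delta$ with probability at most $2\exp(-\delta^2/(2V+2b\delta))$. For the $\chi_t'$ on block $k$, we may take $b=2\epsilon_k/\log k$ and $V=\epsilon_k^2\,\mathbb EZ_0^2/\log k$. For each $\delta>0$, the probability is eventually at most $2k^{-2}$. The Borel–Cantelli lemma proves the claim.

Consider a path with $\Delta_k\to0$ and $\liminf_tW_t=0$. Suppose $\limsup_tW_t>2a$ for some $a\in(0,1/2)$. Then there are arbitrarily late $s<u$ with $W_s<a$, $W_u>2a$, and $a\le W_t\le2a$ for $s<t<u$. If $(s,u)$ contains $j$ complete blocks, then $[s,u)$ meets at most $j+2$ blocks. Each complete block has $\sum_t\alpha_t\ge1/2$. Summing (11) gives

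$$a<W_u-W_s\le-caj/2+(j+2)\sup_{k\ge\lfloor\log_2s\rfloor}\Delta_k,$$

which is impossible for large $s$. Hence $W_t\to0$ and $x^t\to0$. □

### A.2 Impossibility

*Proof of Proposition 2.* Let $N(\epsilon)=\#\{t:\eta_t\ge\epsilon\}$. If $\epsilon^2N(\epsilon)$ were bounded on $(0,1]$, the $j$-th largest step would be $O(j^{-1/2})$, and so $\Gamma_T=O(\sqrt T)$. We can therefore choose $\epsilon_j\in(0,1]$ with $\epsilon_j^2N(\epsilon_j)\ge2^j$ for each $j\ge1$.

For each $j$, give mass $2^{-j}\epsilon_j^2$ to the pair $\pm1/\epsilon_j$, split equally. Put the remaining mass at zero. Then $\mathbb E\xi^2=1$ and

$$\sum_t\mathbb P(\eta_t|\xi|\ge1)=\sum_j2^{-j}\epsilon_j^2N(\epsilon_j)=\infty.$$

The ratio $(x^t-x^{t+1})/\alpha_t$ equals $\eta_t\xi_{t+1}$ plus an $\mathcal F_t$-measurable term. By symmetry, its absolute value is at least one with conditional probability at least $\frac12\mathbb P(\eta_t|\xi|\ge1)$. The conditional Borel–Cantelli lemma finishes the proof. □

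For the remaining proofs, note that the centered versions of $(x^t,m^t)$ on (3) follow

$$u_{t+1}=(1-\alpha_t)u_t+\alpha_t(y_t+\xi_{t+1}),\qquad y_{t+1}=y_t-\eta_tu_{t+1}.\tag{16}$$

For any adapted, centered, square-integrable solution of (16), write

$$P_t=\mathbb Ey_t^2,\quad Q_t=\mathbb Ey_tu_t,\quad R_t=\mathbb Eu_t^2,\quad\tilde Q_t=\mathbb Ey_tu_{t+1},\quad D_t=P_tR_t-Q_t^2.$$

Direct expansion gives

$$\tilde Q_t=(1-\alpha_t)Q_t+\alpha_tP_t,\qquad Q_{t+1}=\tilde Q_t-\eta_tR_{t+1},\qquad P_{t+1}\ge P_t-2\eta_t\tilde Q_t,\tag{17}$$

$$D_{t+1}=P_tR_{t+1}-\tilde Q_t^2=(1-\alpha_t)^2D_t+\alpha_t^2P_t.\tag{18}$$

If $D_t>0$, then $P_t\ge D_t/R_t$. Minimizing (18) over $\alpha_t$ then shows

$$D_{t+1}\ge D_t/(1+R_t).\tag{19}$$

For the centered iterates themselves, there are two cases. If $\alpha_t=0$ for all $t\ge1$, then $P_t=\Gamma_t^2$, and we call the schedule *degenerate*. Otherwise, the first $t\ge1$ with $\alpha_t>0$ has $P_t=\Gamma_t^2>0$. By (18) and (19), all later determinants are then positive.

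*Proof of Theorem 2.* Use the centered iterates. Since $P_t\to0$, the schedule is not degenerate, so there is $n\ge1$ with $D_t>0$ for all $t\ge n$. Let $\Sigma_t$ be the covariance of $(y_t,u_t)$, and set

$$S=\begin{pmatrix}\Sigma_t&0\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}1&0&0\\\alpha_t&1-\alpha_t&\alpha_t\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\0&1\\-1&1\end{pmatrix}.$$

Then $ASA^\top$ is the covariance of $(y_t,u_{t+1})$, and $AM=I$ for every value of $\alpha_t$. The matrix $S^{1/2}A^\top(ASA^\top)^{-1}AS^{1/2}$ is an orthogonal projection, so it is at most $I$. Multiplying by $S^{-1/2}M$ on the right and by its transpose on the left gives

$$\Lambda^t:=\Sigma_t^{-1}+\begin{pmatrix}1&-1\\-1&1\end{pmatrix}-(ASA^\top)^{-1}\succeq0.$$

By (17) and (18), the entries of this matrix are

$$\Lambda^t_{11}=1+\frac{R_t}{D_t}-\frac{R_{t+1}}{D_{t+1}},\qquad\Lambda^t_{22}=1+\frac{P_t}{D_t}-\frac{P_t}{D_{t+1}},$$

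$$\Lambda^t_{12}=\eta_t\frac{R_{t+1}}{D_{t+1}}-1+\frac{Q_{t+1}}{D_{t+1}}-\frac{Q_t}{D_t}.$$

All sums below run over $n\le t<T$. The first identity telescopes to

$$\frac{R_T}{D_T}+\sum\Lambda^t_{11}\le CT.\tag{20}$$

In particular, $1/P_t\le R_t/D_t\le Ct$. Dividing the second identity by $P_t$ and summing gives

$$\frac1{D_T}+\sum\frac{\Lambda^t_{22}}{P_t}=\frac1{D_n}+\sum\frac1{P_t}\le CT^2.\tag{21}$$

Now $P_t$ is bounded and $(\Lambda^t_{12})^2\le\Lambda^t_{11}\Lambda^t_{22}$. So (20), (21) and the Cauchy–Schwarz inequality imply

$$\sum|\Lambda^t_{12}|\le CT^{3/2},\qquad\frac{|Q_T|}{D_T}\le\Big(\frac{R_T}{D_T}\cdot\frac{P_T}{D_T}\Big)^{1/2}\le CT^{3/2}.$$

Summing the third identity therefore yields

$$\sum\frac{\eta_t}{P_{t+1}}\le\sum\eta_t\frac{R_{t+1}}{D_{t+1}}\le CT^{3/2}.$$

Since $P_t\to0$, we conclude that $\Gamma_T=o(T^{3/2})$. □

The next lemma limits how long the variance can stay well below the step size.

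**Lemma 3.** *Let $0<\eta\le1$, $\ell=\lceil1/\eta\rceil$, $p=\eta/200$ and $B\ge1$. Suppose a solution of (16) on $[n,N]$ has $\eta_t\ge\eta$, $P_t\le p$ and $R_t\le2B$ throughout. Suppose also that $Q_n\le p$ and $D_n>0$. Then*

$$N-n\le2\ell+B/D_n^2,\qquad D_N\ge e^{-1}(1+2B)^{-2\ell}D_n.$$

*Proof.* Put $n'=N-2\ell$. If $n'\le n$, the first claim is trivial and the second follows from (19). Otherwise, fix $t\in[n,n']$ and write $\pi_s=\prod_{i=t}^{s-1}(1-\alpha_i)$.

We first show that $\pi_{t+\ell}\ge1/2$. By (16), each $u_s$ with $s\ge t$ is a convex combination of $u_t$, with weight $\pi_s$, and the variables $y_i+\xi_{i+1}$ for $t\le i<s$. Let $\Gamma=\sum_{s=t+\ell}^{t+2\ell-1}\eta_s\ge1$. If $\pi_{t+\ell}<1/2$, then

$$\frac{y_{t+\ell}-y_{t+2\ell}}\Gamma=(1-\omega)u_t+\sum_{i=t}^{t+2\ell-1}\omega_i(y_i+\xi_{i+1}),$$

where $\omega_i\ge0$ and $\omega=\sum_i\omega_i\in(1/2,1]$. Project this identity in $L^2$ onto the span of $\xi_{t+1},\dots,\xi_{t+2\ell}$. The term $u_t$ disappears, and the triangle inequality gives $\sum_i\omega_i^2\le9p$. But $\sum_i\omega_i^2\ge1/(8\ell)\ge\eta/16>9p$, a contradiction. In particular, $\alpha_t\le1/2$.

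Next we show that $Q_t\ge-2p$. By (17) and induction, $\tilde Q_s-p\le\pi_{s+1}(Q_t-p)$ for $t\le s<t+\ell$. If $Q_t<-2p$, all these $\tilde Q_s$ are below $-p/2$. Then (17) gives $P_{t+\ell}>p\ell\eta\ge p$, again a contradiction. Consequently,

$$Q_{t+1}-Q_t\le3p\alpha_t-\eta R_{t+1}.\tag{22}$$

By (18), $P_t\ge D_{t+1}/R_{t+1}$, and hence $(1-\alpha_t)^2D_t\le D_{t+1}(1-\alpha_t^2/R_{t+1})$. Taking logarithms and using $\alpha_t\le1/2$ gives

$$\log\frac{D_{t+1}}{D_t}\ge-4\alpha_t+\frac{\alpha_t^2}{R_{t+1}}\ge4\alpha_t-16R_{t+1}.$$

Together with (22), this shows that $\log D_t-17Q_t/\eta$ increases by at least $R_{t+1}$ at each such step. Since $Q_t-Q_n\ge-3p$ and $51p/\eta<1$, we obtain

$$\log\frac{D_t}{D_n}\ge\sum_{s=n+1}^tR_s-1,\qquad n\le t\le n'.$$

On this range, therefore, $D_t\ge D_n/e$ and $R_t\ge D_t/p\ge D_n$. Since $D_{n'}\le2Bp\le B$,

$$(n'-n)D_n\le1+\log(B/D_n)\le B/D_n.$$

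This is the first claim. Applying (19) to the last $2\ell$ steps gives the second. □

*Proof of Theorem 3(a).* Take any $a>0$ such that $\min_{t\le T}\eta_t\ge a/\log\log T$ for infinitely many $T$, and put $\delta=\sqrt a/40$. It suffices to prove that, for every large $n_0$,

$$\mathbb P\big(|x^t|\le\delta\text{ for all }t\ge n_0\big)=0.\tag{23}$$

The iterates are Gaussian, so (23) holds if their variances are unbounded. This covers degenerate schedules, because $\Gamma_T\to\infty$. We may thus assume that $\operatorname{Var}(x^t)\le B$ for some $B\ge1$, and that $(x^{n_0},m^{n_0})$ has a nonsingular covariance. As $m^t$ is a convex combination of the variables $x^s+\xi_{s+1}$, we also have $\operatorname{Var}(m^t)\le2B$. Constants below may depend on $a$ and $n_0$.

Fix a large $T$ as above. Set $\eta=a/\log\log T\le1$, take $\ell$ and $p$ from Lemma 3, and let $\kappa=\sqrt{p/(2B)}$. We build an auxiliary process. At time $n_0$, it equals $\kappa$ times the centered pair $(x^{n_0},m^{n_0})$. It then follows (16), except that both coordinates are multiplied by $\kappa$ whenever $P_t$ exceeds $p$. Let $n_0<n_1<\dots<n_J\le T$ be the rescaling times up to $T$. These times are deterministic.

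By linearity, the coefficient of each $\xi_i$ in the auxiliary pair is its coefficient in $(x^t,m^t)$ times a nonnegative power of $\kappa$. Hence $P_t\le B$ and $R_t\le2B$ at all times. Just after a rescaling, $P_t\le p/2$ and $R_t\le p$, so $Q_t\le p$.

Just before the rescaling at $n_{j+1}$, the coefficients with $i>n_j$ are unchanged. The others contribute variance at most $\kappa^2B=p/2$. Therefore

$$\operatorname{Var}(x^{n_{j+1}}\mid\mathcal F_{n_j})>p/2=\eta/400.\tag{24}$$

We now count the rescalings. Let $D^{(j)}$ be the determinant just after the one at $n_j$. Lemma 3 on $[n_j,n_{j+1}-1]$, followed by (19), gives

$$D^{(j+1)}\ge\kappa^4e^{-1}(1+2B)^{-2\ell-1}D^{(j)}.$$

Since $\kappa^2\ge1/(400B\ell)$, it follows that $D^{(j)}\ge e^{-C\ell(j+1)}$. The length bound of Lemma 3, applied to these intervals and to $[n_J,T]$, now yields

$$T-n_0\le(J+1)\big(2\ell+1+Be^{2C\ell(J+1)}\big).$$

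Hence $J+1\ge c\log T/\ell$. As $\ell=O(\log\log T)$, we have $J\ge\sqrt{\log T}$ for large $T$.

Given $\mathcal F_{n_j}$, the variable $x^{n_{j+1}}$ is Gaussian. A standard Gaussian exceeds $z\ge0$ with probability at least $ce^{-z^2}$. So whatever the conditional mean is, (24) implies

$$\mathbb P\big(|x^{n_{j+1}}|>\delta\mid\mathcal F_{n_j}\big)\ge ce^{-400\delta^2/\eta}=c(\log T)^{-1/4}.$$

By successive conditioning, the probability in (23) is at most $\exp(-c(\log T)^{1/4})$. Letting $T\to\infty$ along the chosen values proves (23). □
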